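\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widehat{\mathbb{E}}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dx}{\mathrm{d}}
\DeclareMathOperator{\pf}{pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}

\title{Edge asymptotics of skew Young diagrams\\ via Gaussian averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Betea, Bouttier, Nejjar and Vuleti\'c found the edge limits of
Plancherel-type and geometric measures on skew Young diagrams with two free
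boundaries, when the boundary parameters tend to $1$ at the critical rate.
We give a short, complete proof of their two limit theorems. A free boundary
is a Gaussian random specialization, so the moments of a suitable particle
count can be read off from the mean and covariance of one Gaussian field. No
free fermions, elliptic kernels or random shift are needed. In one case, the
upwards measures with odd columns weighted at both ends, the limiting kernel
as printed lacks an exponential factor. We restore the factor and prove that
it is necessary. All other cases hold as printed.
\end{abstract}

\section{Introduction and main results}

\textbf{Background.\ }
The first row of a poissonized Plancherel partition has Tracy--Widom GUE
fluctuations~\cite{bdj}, and so does geometric last passage
percolation~\cite{joh}. Symmetrizing these models produces the GOE and GSE
laws and a crossover between them~\cite{br1,br2}. Betea, Bouttier, Nejjar and
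Vuleti\'c~\cite{src} passed to skew diagrams with free inner shapes and
obtained deformations of all these laws.

Their argument is given as a sketch, and we know of no other. It rests on an
extension of~\cite[Theorem~2.5]{bbnv}, a result proved with free fermions,
extended boundary states and an adapted Wick theorem. That result says that
the particles form a pfaffian process with an elliptic kernel once they are
moved by a theta-distributed random shift. One then analyzes the kernel by
steepest descent, passes to the limit in a Fredholm pfaffian, and removes the
shift. For detailed asymptotics of such pfaffians in other regimes,
see~\cite{ims}.

The proof below uses no correlation kernel before the limit. The exact
formulas come from classical Schur function identities and a two-dimensional
Gaussian integral. Their asymptotics is a single application of dominated
convergence on circles, valid for all the measures at once. Bonferroni's
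inequalities let us treat one moment at a time. For the upwards measures we
count only every other particle, which avoids moving contours across poles
before the limit.

Several ingredients are borrowed. The Gaussian form of Littlewood's identities
is written out by Mironov and Morozov~\cite{mm}. It reflects the Gaussian
limit of traces of random orthogonal and symplectic matrices~\cite{ds,br1}.
Formula~\eqref{eq:corr} is an average of Okounkov's formula for the Schur
measure~\cite{oko}, and a multiple integral of this kind is derived with
fermions in~\cite[Theorem~3.14]{bbnv}. The use of circles as contours
follows~\cite{bb}. Pfaffian expressions for boundary weights, and their
conversion into $2\times2$ kernels, go back to~\cite{ste,tw,rai}.

\medskip\noindent
\textbf{Outline.\ }
Section~\ref{sec:gauss} derives the exact formulas, Section~\ref{sec:dist}
defines the limit laws, and Section~\ref{sec:proof} proves the theorems.
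Section~\ref{sec:printed} serves only to compare our kernel with the printed
one.

\medskip\noindent
\textbf{Main results.\ }
Let $f^{\lambda/\mu}$ count the standard tableaux of shape $\lambda/\mu$, and
let $\tilde f^{n,\lambda/\mu}$ count the semistandard ones with entries at
most $n$. The \emph{Plancherel} and \emph{geometric} weights are respectively
\[
 W(\lambda/\mu)=\frac{\epsilon^{|\lambda/\mu|}f^{\lambda/\mu}}{|\lambda/\mu|!},
 \qquad
 W(\lambda/\mu)=q^{|\lambda/\mu|}\tilde f^{n,\lambda/\mu}.
\]
Write $oc(\mu)$ and $or(\mu)$ for the numbers of columns and of rows of odd
length. A boundary weight $\Delta_i$, $i=1,2$, has \emph{type $a$} if
$\Delta_i(\mu)=a_i^{oc(\mu)}$ and \emph{type $b$} if
$\Delta_i(\mu)=b_i^{or(\mu)}$. A label $\star\in\{aa,ab,bb,-\}$ lists the two
types, with $-$ meaning $\Delta_1=\Delta_2=1$. The \emph{upwards} measure
$\M^1$ and the \emph{up-down} measure $\M^2$ are
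\begin{align*}
 \M^1(\mu,\lambda)&\propto
   \Delta_1(\mu)\,u^{|\mu|}\,W(\lambda/\mu)\,\Delta_2(\lambda),\\
 \M^2(\mu,\lambda,\nu)&\propto
   \Delta_1(\mu)\,u^{|\mu|}\,W(\lambda/\mu)\,W(\lambda/\nu)\,u^{|\nu|}\,\Delta_2(\nu).
\end{align*}
Fix positive reals $\eta,\alpha_1,\alpha_2,\beta_1,\beta_2$ and take
$a_i=u^{\alpha_i/\eta}$, $b_i=u^{\beta_i/\eta}$. Put
\[
 F^k_{aa}=F^{k;\alpha_1,\alpha_2;\eta},\qquad
 F^k_{ab}=F^{k;\alpha_1,-;\eta},\qquad
 F^k_{bb}=F^k_{-}=F^{k;\eta},
\]
where the right sides are defined in Section~\ref{sec:dist}.

\begin{thm}\label{thm:pl}
Take the Plancherel weight with $u=\exp(-\eta M^{-1/3})$ and
$\epsilon=(1-u^2)M$. For $k=1,2$, every label $\star$ and every $s\in\R$,
\[
 \lim_{M\to\infty}\M^k\left(\frac{\lambda_1-2M}{M^{1/3}}\le
 s+\frac1{k\eta}\log\frac{M^{1/3}}{k\eta}\right)=F^k_\star(s).
\]
\end{thm}

\begin{thm}\label{thm:geo}
Take the geometric weight with $u=\exp(-\eta n^{-1/3})$ and $q=1-u^2$, and let
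$\chi=2q\sum_{\ell\ge0}u^{2\ell}/(1-u^{2\ell}q)$. For $k=1,2$, every label
$\star$ and every $s\in\R$,
\[
 \lim_{n\to\infty}\M^k\left(\frac{\lambda_1-\chi n}{n^{1/3}}\le
 s+\frac1{k\eta}\log\frac{n^{1/3}}{k\eta}\right)=F^k_\star(s).
\]
\end{thm}

These are Theorems~1.1 and~1.2 of~\cite{src}, with one correction. The term
$\sgn(x-y)$ printed there in $A^{1;\alpha_1,\alpha_2;\eta}_{2,2}$ must read
$\sgn(x-y)e^{-\alpha_2|x-y|}$. A term of this form also occurs in the
one-boundary crossover kernel~\cite[Section~2.5]{bbcs}.
Proposition~\ref{prop:printed} shows that the correction affects only
$F^1_{aa}$, and that this case is false without it. We do not discuss the
separate statement of~\cite{src} about the limit laws as $\eta\to\infty$.

\section{A Gaussian interpretation}\label{sec:gauss}

We treat all cases together. Let $r=M^{-1/3}$ or $r=n^{-1/3}$, assumed small,
and put $v=u^{k-1}$. We view the label $-$ as $bb$ with $\beta_1=\beta_2=0$.
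\emph{When boundary $i$ has type $b$, we reset the unused parameter
$\alpha_i$ to $0$.} Expectation under $\M^k$ is written
$\langle\,\cdot\,\rangle$.

\medskip\noindent
\textbf{Boundaries as random specializations.\ }
A specialization $X$ is a sequence of complex values $X_m$ for the power sums
$p_m$. Specializations are added termwise, $[z]$ denotes $(z^m)_{m\ge1}$, and
$H(X;z)=\exp\sum_m X_mz^m/m$. We have $W(\lambda/\mu)=s_{\lambda/\mu}(\rho)$,
where $\rho_m=\epsilon\one_{m=1}$ or $\rho_m=nq^m$. The identities of Cauchy
and Littlewood~\cite[I.4 and I.5, Examples~7 and~8]{mac} read
\begin{equation}\label{eq:CL}
 \sum_\mu s_\mu(X)s_\mu(X')=\exp\sum_{m\ge1}\frac{X_mX'_m}{m},\qquad
 \sum_\mu\Delta_i(\mu)s_\mu
   =\exp\sum_{m\ge1}\Big(\frac{p_m^2}{2m}+\frac{c_{i,m}p_m}{m}\Big).
\end{equation}
Here $c_{i,m}=a_i^m-\one_{m\text{ even}}$ for type $a$, and
$c_{i,m}=\one_{m\text{ even}}-(-b_i)^m$ for type $b$.

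Let $\xi_{i,m}$ be independent real standard Gaussians, and put
$G_{i,m}=c_{i,m}+\sqrt m\,\xi_{i,m}$. Take $X'=G_i$ in the first identity and
average degree by degree in $X$. The result is the right side of the second
identity, so $\E s_\mu(G_i)=\Delta_i(\mu)$. Define independent
specializations
\[
 P_m=\rho_m+u^mG_{1,m},\qquad Q_m=(k-1)\rho_m+v^mG_{2,m}.
\]
Since $s_\lambda(X+X')=\sum_\mu s_{\lambda/\mu}(X)s_\mu(X')$, the law of
$\lambda$ is
\begin{equation}\label{eq:law}
 \M^k(\lambda)=Z^{-1}\,\E[s_\lambda(P)s_\lambda(Q)]
\end{equation}
for a normalizing constant $Z$. Put
\[
 \Pi=\exp\sum_m\frac{P_mQ_m}{m},\qquad
 \Et[\,\cdot\,]=\frac{\E[\,\cdot\;\Pi]}{\E\Pi},\qquad
 Y(z)=\sum_m\frac{P_mz^m-Q_mz^{-m}}{m}.
\]
Under $\Et$ the pairs $(P_m,Q_m)$ remain independent and Gaussian. With
$U=u^{2m}$ and $V=v^{2m}$, completing the square gives their means and
covariance matrices:
\begin{equation}\label{eq:tilt}
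 \Et P_m=\frac{\E P_m+U\,\E Q_m}{1-UV},\qquad
 \Et Q_m=\frac{\E Q_m+V\,\E P_m}{1-UV},\qquad
 \frac{m}{1-UV}\begin{pmatrix}U&UV\\UV&V\end{pmatrix}.
\end{equation}

\medskip\noindent
\textbf{Removing particles.\ }
The \emph{particles} of $\lambda$ are $l_i=\lambda_i-i+1$, $i\ge1$, and
$S(\lambda)$ is their set. For $T=\{t_1>\dots>t_N\}\subset S(\lambda)$, define
the partition $\lambda^T$ by $S(\lambda^T)-N=S(\lambda)\setminus T$. Let
$\sgn(T,\lambda)$ be the sign of the shuffle that brings $T$ to the front of
the list $l_1,l_2,\dots$.

Call a sign vector $\sigma\in\{+,-\}^N$ \emph{admissible} if $k=2$, or if
$k=1$ and all signs are $+$. For such $\sigma$, for $t\in\Z^N$ and for
$0<\tau<\eta$, set
\[
 I_\sigma(t)=\oint\!\cdots\!\oint_{|z_i|=e^{\sigma_i\tau r}}
 \Et\Big[e^{\sum_i\sigma_iY(z_i)}\Big]
 \prod_{i<j}(z_i-z_j)^{\sigma_i\sigma_j}
 \prod_i z_i^{-\sigma_it_i}\frac{\dx z_i}{2\pi\im z_i}.
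\]

\begin{prop}\label{prop:exact}
Let $T=\{t_1>\dots>t_N\}\subset\Z$. For $k=2$ and $k=1$ respectively,
\begin{align}
 \M^2(T\subset S(\lambda))&=I_{+-\cdots+-}(t_1-1,t_1,\dots,t_N-1,t_N),
 \label{eq:corr}\\
 R(T):=\Big\langle\one_{T\subset S(\lambda)}\sgn(T,\lambda)
   \frac{\Delta_2(\lambda^T)}{\Delta_2(\lambda)}\Big\rangle
 &=I_{+\cdots+}(t_1+N-1,\dots,t_N+N-1).\label{eq:R}
\end{align}
\end{prop}

\begin{proof}
The Jacobi--Trudi formula is $s_\lambda=\det(h_{l_i+j-1})$. Let $s_{t;\nu}$ be
the same determinant for the list $t_1,\dots,t_N$ followed by $S(\nu)-N$. If
this list has a repetition, the determinant vanishes. Otherwise
$\nu=\lambda^T$ for a unique $\lambda$, and
$s_{t;\nu}=\sgn(T,\lambda)s_\lambda$. By~\eqref{eq:law}, and because
$\E s_\nu(Q)=\Delta_2(\nu)$ when $k=1$, the two left sides equal
\[
 Z^{-1}\sum_\nu\E[s_{t;\nu}(P)s_{t;\nu}(Q)]\qquad\text{and}\qquad
 Z^{-1}\sum_\nu\E[s_{t;\nu}(P)s_\nu(Q)].
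\]
Bernstein's formula $\sum_{m\in\Z}s_{(m,\nu)}(X)z^m=H(X;z)s_\nu(X-[1/z])$
\cite[I.5, Example~29]{mac}, applied $N$ times, gives
\[
 \sum_{t\in\Z^N}s_{t;\nu}(X)\prod_iz_i^{t_i}
 =\prod_{i<j}\Big(\frac1{z_j}-\frac1{z_i}\Big)\prod_iH(X;z_i)\;
  s_\nu\Big(X-\sum_i[1/z_i]\Big).
\]
Extract $s_{t;\nu}(P)$ on the circles $|z_i|=e^{\tau r}$. If $k=2$, extract
$s_{t;\nu}(Q)$ in the same way, with variables $1/w_i$ in place of $z_i$.
Cauchy's identity then sums over $\nu$:
\[
 \prod_iH(P;z_i)H(Q;1/w_i)\sum_\nu
 s_\nu\Big(P-\sum_i[1/z_i]\Big)s_\nu\Big(Q-\sum_i[w_i]\Big)
 =\frac{\Pi\,e^{\sum_i(Y(z_i)-Y(w_i))}}{\prod_{i,j}(1-w_j/z_i)}.
\]
For $k=1$, omit every term involving $w$. The case $N=0$ gives $Z=\E\Pi$.
Collecting the rational factors gives~\eqref{eq:R}, and also~\eqref{eq:corr}
with the variables in the order $z_1,w_1,\dots,z_N,w_N$.

It remains to justify exchanging the sum, the integrals and $\E$. Cauchy's
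identity for $X$ and its complex conjugate gives
$y^{|\nu|}|s_\nu(X)|\le\exp\sum_my^{2m}|X_m|^2/2m$. Hence, for $y>1$ close
enough to $1$,
\begin{equation}\label{eq:fubini}
 \E\Big|\prod_iH(P;z_i)\,s_\nu\Big(P-\sum_i[1/z_i]\Big)\Big|\le Cy^{-|\nu|}
\end{equation}
uniformly on the circles. Indeed, the resulting bound is a product over $m$ of
one-dimensional Gaussian integrals. They are finite because $yu<1$, and they
tend to $1$ geometrically. The same estimate holds for $Q$ if $k=2$. If $k=1$,
the argument gives $\E|s_\nu(Q)|\le C_{y'}y'^{-|\nu|}$ for every $y'<1$. In
both cases the product of the two bounds can be made summable over $\nu$.
\end{proof}

\section{Definition of the limit distributions}\label{sec:dist}

Put $h=k\eta$. Let $\theta=\theta(\zeta)$ be $\zeta/\eta$ for $k=1$ and
$\frac12+\frac{\zeta}{2\eta}$ for $k=2$. Define
\begin{gather*}
 \gamma(\zeta)=
 \frac{\Gamma\big(\frac{1-\theta}2+\frac{\alpha_1}{2h}\big)\,
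       \Gamma\big(1-\frac\theta2+\frac{\alpha_2}{2h}\big)}
      {\Gamma\big(\frac{1+\theta}2+\frac{\alpha_1}{2h}\big)\,
       \Gamma\big(\frac\theta2+\frac{\alpha_2}{2h}\big)},
 \qquad
 \kappa(\zeta,\omega)=
 \frac{\sin\frac\pi2(\theta(\zeta)-\theta(\omega))}
      {\sin\frac\pi2(\theta(\zeta)+\theta(\omega))},\\
 \varphi_+(\zeta)=\Gamma(\theta)\gamma(\zeta)e^{\zeta^3/3},\qquad
 \varphi_-(\zeta)=\Gamma(1-\theta)\gamma(\zeta)^{-1}e^{-\zeta^3/3},\\
 \Phi_\sigma(x_1,\dots,x_N)=\int\!\cdots\!\int_{\re\zeta_i=\sigma_i\tau}
 \prod_{i<j}\kappa(\zeta_i,\zeta_j)^{\sigma_i\sigma_j}
 \prod_i\varphi_{\sigma_i}(\zeta_i)e^{-\sigma_ix_i\zeta_i}
 \frac{\dx\zeta_i}{2\pi\im}.
\end{gather*}
The lines are oriented upwards and $0<\tau<\eta$. If $\sigma$ is not
admissible, we also require $\tau<\alpha_2$. The cubic exponentials have
Gaussian decay on these lines, while the other factors grow at most
exponentially. So the integrals converge and do not depend on $\tau$. The same
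decay justifies every contour shift below.

In this notation the kernels $A^k=A^{k;\alpha_1,\alpha_2;\eta}$
of~\cite[Section~3]{src} are
\begin{equation}\label{eq:A}
 A^1=\begin{pmatrix}\Phi_{++}&\frac1{2\eta}\Phi_{+-}\\[2pt]
   \frac1{2\eta}\Phi_{-+}&\frac1{4\eta^2}\Phi_{--}-D\end{pmatrix},
 \qquad
 A^2=\frac1{4\eta}\begin{pmatrix}\Phi_{++}&\Phi_{+-}\\
   \Phi_{-+}&\Phi_{--}\end{pmatrix},
\end{equation}
where $D(x,y)=\sgn(x-y)e^{-\alpha_2|x-y|}$ is the corrected term. With
$s'=s+h^{-1}\log2$, set
\begin{gather*}
 F^{k;\alpha_1,\alpha_2;\eta}(s)=\pf(J-A^k)_{L^2(s',\infty)}
 =\sum_{N\ge0}\frac{(-1)^N}{N!}\int_{(s',\infty)^N}
   \pf[A^k(x_i,x_j)]_{i,j=1}^N\,\dx x,\\
 F^{k;\alpha_1,-;\eta}=\lim_{\alpha_2\to0}F^{k;\alpha_1,\alpha_2;\eta},\qquad
 F^{k;\eta}=\lim_{\alpha_1\to0}F^{k;\alpha_1,-;\eta}.
\end{gather*}
The proof will show that these limits exist.

Schur's identity~\cite[III.8]{mac} states that
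$\prod_{i<j}\frac{y_i-y_j}{y_i+y_j}=\pf\big[\frac{y_i-y_j}{y_i+y_j}\big]$ for
an even number of variables. With $y_i=\sigma_i\tan\frac\pi2\theta(\zeta_i)$,
the entries are $\kappa(\zeta_i,\zeta_j)^{\sigma_i\sigma_j}$. Therefore
\begin{equation}\label{eq:schur}
 \Phi_\sigma(x_1,\dots,x_N)=\pf[\Phi_{\sigma_i\sigma_j}(x_i,x_j)]_{i,j=1}^N
 \qquad(N\text{ even}).
\end{equation}
For odd $N$, adding $y_{N+1}=0$ gives the same pfaffian bordered by the column
$\Phi_{\sigma_i}(x_i)$. Hadamard's inequality now yields
\begin{equation}\label{eq:had}
 |\Phi_\sigma(x)|\le C^NN^{N/4}e^{-\tau(x_1+\dots+x_N)}\qquad(x\in\R^N).
\end{equation}
For admissible $\sigma$ the contours lie in $0<\re\theta<1$. In that case
$\Phi_\sigma$ is jointly continuous in $x$ and
$(\alpha_1,\alpha_2)\in[0,\infty)^2$, and $C$ is locally uniform in
$(\alpha_1,\alpha_2)$.

\section{Proof of the main results}\label{sec:proof}

Put
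\[
 \tilde\rho_m=\frac{\rho_m}{1-u^{2m}},\qquad L=2\sum_m\tilde\rho_m,\qquad
 \delta=2hr,\qquad x(t)=r(t-L)+h^{-1}\log\delta.
\]
Then $L=2M$ or $L=\chi n$, and the event in both theorems is
$x(\lambda_1)\le s'$. Call an integer $t$ \emph{high} if $x(t)>s'$. For small
$r$, high integers are positive.

\medskip\noindent
\textbf{Asymptotics of the integrals.\ }

\begin{prop}\label{prop:asym}
Let $r_1=r$ and $r_2=(r/4\eta)^{1/2}$. Fix an admissible $\sigma$ and
$\tau\in(0,\eta)$. As $r\to0$, uniformly in $t\in\Z^N$ and with $x_i=x(t_i)$,
\[
 r_k^{-N}I_\sigma(t)=\Phi_\sigma(x)+o(1)\,e^{-\tau(x_1+\dots+x_N)}.
\]
\end{prop}

\begin{proof}
\emph{Mean and covariance.} Write $z=e^{r\zeta}$ and $p=(uv)^2=e^{-\delta}$.
Then $v/z=p^{\theta/2}$ and $uz=p^{(1-\theta)/2}$. For $\re y>0$ let
\[
 \Lambda_\pm(y)=\sum_m\frac{(\pm1)^mp^{my}}{m(1-p^m)},\qquad
 g_i(y)=\sum_m\frac{c_{i,m}\,p^{my}}{m(1-p^m)}.
\]
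Thus $g_i(y)=\Lambda_+(y+\frac{\alpha_i}{2h})-\frac12(\Lambda_++\Lambda_-)(y)$
for type $a$, and
$g_i(y)=\frac12(\Lambda_++\Lambda_-)(y)-\Lambda_-(y+\frac{\beta_i}{2h})$ for
type $b$. By~\eqref{eq:tilt}, the field $Y$ has under $\Et$ the mean
$Lr\zeta+\Omega(\zeta)+g(\theta)$ and the bilinear covariance
$K(\theta,\theta')$, where
\begin{align*}
 \Omega(\zeta)&=\sum_m\frac{2\tilde\rho_m}{m}\big(\sinh(mr\zeta)-mr\zeta\big),\\
 g(\theta)&=g_1\big(\tfrac{1-\theta}2\big)-g_1\big(\tfrac{1+\theta}2\big)
   +g_2\big(1-\tfrac\theta2\big)-g_2\big(\tfrac\theta2\big),\\
 K(\theta,\theta')&=\Lambda_+\big(\tfrac{\theta+\theta'}2\big)
   +\Lambda_+\big(1-\tfrac{\theta+\theta'}2\big)
   -\Lambda_+\big(1+\tfrac{\theta-\theta'}2\big)
   -\Lambda_+\big(1-\tfrac{\theta-\theta'}2\big).
\end{align*}
Since $Y$ is Gaussian, $I_\sigma(t)$ is the integral over
$\re\zeta_i=\sigma_i\tau$, $|\imag\zeta_i|\le\pi/r$, of
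\begin{equation}\label{eq:integrand}
 \prod_{i<j}\Big((z_i-z_j)e^{K(\theta_i,\theta_j)}\Big)^{\sigma_i\sigma_j}
 \prod_i r\,\delta^{\sigma_i\zeta_i/h}\,
 e^{\sigma_ig(\theta_i)+K(\theta_i,\theta_i)/2}\,
 e^{\sigma_i\Omega(\zeta_i)}\,e^{-\sigma_ix_i\zeta_i}\frac{\dx\zeta_i}{2\pi\im}.
\end{equation}
Only the last exponential depends on $t$, and its modulus is $e^{-\tau x_i}$.
It therefore suffices to show that the remaining factors, divided by $r_k^N$,
converge in $L^1$ to the corresponding factors of $\Phi_\sigma$.

\emph{Pointwise limit.} The derivatives
$\Lambda_\pm''(y)=\delta\sum_m(\pm1)^m\,m\delta\,e^{-m\delta y}/(1-e^{-m\delta})$
are plain and alternating Riemann sums. Locally uniformly in $\re y>0$, they
tend to $\int_0^\infty\frac{we^{-wy}}{1-e^{-w}}\dx w=(\log\Gamma)''(y)$ and to
$0$ respectively. Also $\Lambda_\pm(2)-\Lambda_\pm(1)=\log(1\mp p)$. Hence, up
to $o(1)$ and terms independent of $y$,
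\begin{gather*}
 \Lambda_+(y)=\log\Gamma(y)+y\log\delta,\qquad \Lambda_-(y)=y\log2,\\
 g_i(y)=\log\Gamma\big(y+\tfrac{\alpha_i}{2h}\big)-\tfrac12\log\Gamma(y)
   +\tfrac y2\log\tfrac\delta2 .
\end{gather*}
The last formula covers both types, by our convention on $\alpha_i$. The terms
independent of $y$ cancel in $g$ and in $K$. The duplication and reflection
formulas for $\Gamma$ then give
\begin{equation}\label{eq:lim}
\begin{gathered}
 \delta^{\theta}e^{g(\theta)+K(\theta,\theta)/2}\to\Gamma(\theta)\gamma(\zeta),
 \qquad
 \delta^{1-\theta}e^{-g(\theta)+K(\theta,\theta)/2}\to
   \frac{\Gamma(1-\theta)}{\gamma(\zeta)},\\
 \delta e^{K(\theta,\theta')}\to\frac{2\kappa(\zeta,\zeta')}{\theta-\theta'}.
\end{gathered}
\end{equation}
These limits are finite and nonzero, the last being extended by continuity to
$\theta=\theta'$. Moreover $(z-z')/\delta\to(\theta-\theta')/2$. The powers of
$r$ and $\delta$ left in~\eqref{eq:integrand} amount, per variable, to $r$ if
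$k=1$ and to $r\delta^{-1/2}$ if $k=2$. This is $r_k$.

For both weights, $\tilde\rho_1=r^{-3}$ and
$0\le\tilde\rho_m\le r^{-3}(2\eta r)^{m-1}$. So the term $m=1$ of
$\Omega(\zeta)$ tends to $\zeta^3/3$, and the other terms sum to $O(r)$. This
proves pointwise convergence.

\emph{Domination.} For fixed $y>0$ and all real $w$, uniformly in $\delta$,
\[
 |\re\Lambda_\pm(y+\im w)-\Lambda_\pm(y)|
 \le C\sum_m\frac{1-\cos(m\delta w)}{m^2\delta}\le C'|w|.
\]
Apply this together with~\eqref{eq:lim} at the real points of the contours.
The three left sides of~\eqref{eq:lim}, and their reciprocals, are then at
most $C\exp(C\sum_i|\imag\zeta_i|)$ in modulus. The same bound holds for
$|(z_i-z_j)/\delta|^{\sigma_i\sigma_j}$, because $|z_i-z_j|\ge2\tau r$ when
the signs differ. Finally, all $\tilde\rho_m$ are nonnegative, so for
$|w|\le\pi/r$,
\[
 \re\big(\pm\Omega(\pm\tau+\im w)\big)
 =\Omega(\tau)-\sum_m\frac{2\tilde\rho_m}{m}\sinh(mr\tau)\big(1-\cos(mrw)\big)
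 \le C-\frac{4\tau}{\pi^2}w^2,
\]
where we kept only the term $m=1$. Dominated convergence applies.
\end{proof}

\medskip\noindent
\textbf{From moments to probabilities.\ }
Let $\cN$ be a nonnegative integer random variable. Bonferroni's inequalities
say that $F=\mathrm{Prob}(\cN=0)$ and the binomial moments
$m_j=\langle\binom{\cN}{j}\rangle$ satisfy
\begin{equation}\label{eq:bonf}
 \Big|F-\sum_{i<j}(-1)^im_i\Big|\le m_j\qquad(j\ge1).
\end{equation}

\begin{lem}\label{lem:bonf}
Let $F,m_0,m_1,\dots$ depend on a parameter and satisfy~\eqref{eq:bonf}.
Suppose that each $m_j$ has a limit $m_j^*$, and that $m^*_j\to0$ as
$j\to\infty$. Then $F$ tends to $\sum_j(-1)^jm_j^*$, and the limits again
satisfy~\eqref{eq:bonf}.
\end{lem}

\begin{proof}
Pass to the limit in~\eqref{eq:bonf} with $j$ fixed, then let $j\to\infty$.
\end{proof}

\medskip\noindent
\textbf{The up-down measures.\ }
Let $k=2$, and let $\cN$ count the high particles. Then
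$\langle\binom\cN j\rangle$ is the sum of~\eqref{eq:corr} over all sets of $j$
high integers. By Proposition~\ref{prop:asym} and~\eqref{eq:schur}, this
Riemann sum tends to
\[
 \frac1{j!}\int_{(s',\infty)^j}\pf[A^2(x_i,x_{i'})]_{i,i'=1}^j\,\dx x.
\]
By~\eqref{eq:had}, these limits are summable in $j$ and continuous in
$(\alpha_1,\alpha_2)\in[0,\infty)^2$. Lemma~\ref{lem:bonf} gives
$\M^2(\cN=0)\to\pf(J-A^2)_{L^2(s',\infty)}$. A second application shows that
this limit is continuous on $[0,\infty)^2$, so it equals $F^2_\star(s)$ for
every label. Both theorems are proved for $k=2$.

\medskip\noindent
\textbf{The upwards measures.\ }
From now on $k=1$. We abbreviate $\alpha=\alpha_2$, $\varphi=\varphi_+$ and
$\Phi=\Phi_{+\cdots+}$, and note that $\Phi$ is an alternating function. Let
$\cN$ count the \emph{odd} indices $i$ for which $l_i$ is high. The event in
the theorems is still $\cN=0$.

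We use two facts about antisymmetric matrices of even size:
\begin{equation}\label{eq:pf}
 \pf(X+X')=\sum_{|T|\text{ even}}\sgn(T)\pf X'_T\,\pf X_{T^c},\qquad
 \pf[d_ie_{i'}]_{i<i'}=d_1e_2d_3e_4\cdots.
\end{equation}
In the first, $\sgn(T)$ is the sign of the shuffle bringing $T$ to the front.
It follows from the expansion of a pfaffian over matchings. The second follows
by induction: in the expansion along the first row, the terms from columns
$2i+1$ and $2i+2$ cancel for $i\ge1$.

\emph{Type $a$.} Suppose $\Delta_2$ has type $a$. Take an even $N_0$ larger
than the length of $\lambda$, and for $1\le i<i'\le N_0$ put
\[
 X_{ii'}=a_2^{l_i-l_{i'}-1},\qquad X'_{ii'}=\one_{l_i\text{ high}}\,X_{ii'}.
\]
Since $oc(\lambda)=\lambda_1-\lambda_2+\lambda_3-\cdots$, the second fact gives
$\pf(X+yX')=(1+y)^{\cN}\Delta_2(\lambda)$. Identifying indices with particles,
it also gives $\pf X_{T^c}=\Delta_2(\lambda^T)$. Extract the coefficient of
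$y^j$ by the first fact, let $N_0\to\infty$, divide by $\Delta_2(\lambda)$ and
average. For $j\ge1$ we get
\[
 \Big\langle\binom\cN j\Big\rangle
 =\sum_{\substack{t_1>\dots>t_{2j}\\ t_{2j-1}\text{ high}}}
  R(T)\prod_{i=1}^ja_2^{t_{2i-1}-t_{2i}-1}.
\]
The sums over $\lambda$ and $T$ may be exchanged. Indeed, before division by
$\Delta_2(\lambda)$, the absolute sum over $T$ is at most
$\lambda_1^{2j-1}/(1-a_2)$, and $\M^1(\lambda)/\Delta_2(\lambda)$ decays
exponentially in $|\lambda|$ by~\eqref{eq:fubini} with $N=0$.

Apply~\eqref{eq:R} and Proposition~\ref{prop:asym} with
$\tau<\min(\eta,\alpha)$. This choice makes the Riemann sum dominated also as
$t_{2j}\to-\infty$. The moment tends to
\begin{equation}\label{eq:ma}
 m_j(\alpha_1,\alpha)=\int_{\substack{x_1>\dots>x_{2j}\\ x_{2j-1}>s'}}
 e^{-\alpha(x_1-x_2+\dots+x_{2j-1}-x_{2j})}\,\Phi(x)\,\dx x.
\end{equation}

\emph{Type $b$.} Suppose $\Delta_2$ has type $b$, so that $\alpha=0$. Take
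$N_0$ odd and larger than the length of $\lambda$, and add an index $0$. Put
$d_0=1$, $d_i=b_2^{(l_i+1)\bmod2}$, $e_i=b_2^{l_i\bmod2}$, and for
$0\le i<i'\le N_0$,
\[
 X_{ii'}=d_ie_{i'},\qquad X'_{ii'}=\one_{l_{i'}\text{ high}}\,X_{ii'}.
\]
Since $\lambda_i=l_i+i-1$, we have $\pf X=e_1d_2e_3\cdots=\Delta_2(\lambda)$,
and again $\pf(X+yX')=(1+y)^\cN\Delta_2(\lambda)$.

An index set contributing to $y^j$ consists either of a set $T$ of $2j$ high
particles, or of the index $0$ and a set $T$ of $2j-1$ high particles. In both
cases its sign is $\sgn(T,\lambda)$. The complementary pfaffian is
$\Delta_2(\lambda^T)$ in both cases too, because the $i$th remaining particle
$l'_i$ corresponds to the part $l_i'+i-1+|T|$ of $\lambda^T$. The pfaffian of
$X'$ depends only on $T$ and lies in $[b_2^{2j},1]$. So
$\langle\binom\cN j\rangle$ is the sum of $(1+O(r))R(T)$ over all sets of
$2j-1$ or $2j$ high integers. By Proposition~\ref{prop:asym} it tends to
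\begin{equation}\label{eq:mb}
 m_j(\alpha_1,0)=\int_{x_1>\dots>x_{2j-1}>s'}\Phi(x)\,\dx x
   +\int_{x_1>\dots>x_{2j}>s'}\Phi(x)\,\dx x.
\end{equation}

By~\eqref{eq:had}, both~\eqref{eq:ma} and~\eqref{eq:mb} are at most
$C^jj^{j/2}/(2j-1)!$. With $m_0=1$, Lemma~\ref{lem:bonf} gives for every label
\[
 \M^1(\cN=0)\longrightarrow
 \mathcal F(\alpha_1,\alpha):=\sum_{j\ge0}(-1)^jm_j(\alpha_1,\alpha).
\]
It remains to match $\mathcal F$ with the definitions of
Section~\ref{sec:dist}.

\begin{lem}\label{lem:id}
For $\alpha_1,\alpha>0$ we have
$\mathcal F(\alpha_1,\alpha)=\pf(J-A^1)_{L^2(s',\infty)}$.
\end{lem}

\begin{proof}
From $\gamma(\omega)\gamma(-\omega)=(\alpha^2-\omega^2)/4\eta^2$ and direct
integration we get, for $0<\re\omega<\min(\eta,\alpha)$,
\begin{equation}\label{eq:mult}
 \frac{\varphi_-(-\omega)}{2\eta}=\frac{2\omega}{\alpha^2-\omega^2}\,\varphi(\omega),
 \qquad
 \int_\R D(y,y')e^{-y'\omega}\dx y'=\frac{2\omega}{\alpha^2-\omega^2}\,e^{-y\omega}.
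\end{equation}
Also, negating one argument of $\kappa$ inverts it. Negate the integration
variables that carry a minus sign in~\eqref{eq:A}. We find that $A^1_{1,2}$,
$A^1_{2,1}$ and $A^1_{2,2}+D$ are obtained from $\Phi(x,y)$ by applying the
integral operator $D$ in the second variable, in the first, and in both.

Index $[A^1(x_i,x_j)]$ by $1,\bar1,\dots,N,\bar N$, and expand its pfaffian in
the entries $-D(x_i,x_j)$. This is a sum over partial matchings of the barred
indices. A matched pair $\bar i,\bar j$ with $i<j$ contributes $+D(x_i,x_j)$,
because reordering $i,\bar i,j,\bar j$ as $i,j,\bar i,\bar j$ costs a sign.
By~\eqref{eq:schur}, the remaining pfaffian is $\Phi$ evaluated at the pairs
$(x_i,x_j)$ for matched indices and $(x_i,y_i)$ for unmatched ones, integrated
against $\prod D(x_i,y_i)\dx y_i$.

There are $N!/(2^cc!\,d!)$ partial matchings with $c$ pairs and $d=N-2c$
singletons. Write $\iota(x)=\one_{x>s'}$ and group the terms by $j=c+d$. The
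binomial theorem gives
\[
 \pf(J-A^1)_{L^2(s',\infty)}=\sum_{j\ge0}\frac1{j!}\int_{\R^{2j}}
 \Phi(x_1,y_1,\dots,x_j,y_j)\prod_{i=1}^j
 \Big(\tfrac12\iota(x_i)\iota(y_i)-\iota(x_i)\Big)D(x_i,y_i)\,\dx x_i\dx y_i.
\]
All sums and integrals converge absolutely, by~\eqref{eq:had} with
$\tau<\min(\eta,\alpha)$.

As $\Phi$ is alternating, each factor may be replaced by its antisymmetric
part. That part is $-\frac12D'(x_i,y_i)$, where
$D'(x,y)=\iota(\max(x,y))D(x,y)$. Ordering the $2j$ variables turns the $j$th
term into
\[
 (-1)^j\int_{x_1>\dots>x_{2j}}\pf[D'(x_i,x_{i'})]\,\Phi(x)\,\dx x.
\]
For $x>y$ we have $D'(x,y)=\iota(x)e^{-\alpha x}\cdot e^{\alpha y}$.
By~\eqref{eq:pf}, the term equals $(-1)^jm_j(\alpha_1,\alpha)$.
\end{proof}

\begin{lem}\label{lem:cont}
We have $\mathcal F(\alpha_1,\alpha)\to\mathcal F(\alpha_1,0)$ as
$\alpha\to0$, and $\mathcal F(\alpha_1,0)\to\mathcal F(0,0)$ as $\alpha_1\to0$.
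\end{lem}

\begin{proof}
By Lemma~\ref{lem:bonf}, it suffices to prove both statements for each $m_j$.
The second is then dominated convergence in~\eqref{eq:mb}.

For the first, fix $\tau\in(0,\eta)$ and let $\alpha<\tau/2$. Write
$x=(x_1,\dots,x_{2j-1})$. In~\eqref{eq:ma}, put the last contour of $\Phi$ on
a line $0<\re\omega<\alpha$ and integrate over $x_{2j}$. This produces the
factor $e^{(\alpha-\omega)x_{2j-1}}/(\alpha-\omega)$. Moving the contour to
$\re\omega=\tau$ gives
\[
 \int_{-\infty}^{x_{2j-1}}e^{\alpha y}\Phi(x,y)\,\dx y
 =\varphi(\alpha)\Phi^{[\alpha]}(x)
  -\int_{x_{2j-1}}^\infty e^{\alpha y}\Phi(x,y)\,\dx y,
\]
where $\Phi^{[\alpha]}(x)$ is $\Phi(x)$ with $\prod_i\kappa(\zeta_i,\alpha)$
inserted in the integrand. Now
\[
 \kappa(\zeta,0)=1,\qquad
 \varphi(\alpha)=e^{\alpha^3/3}\,
 \frac{\Gamma(\frac12+\frac{\alpha_1-\alpha}{2\eta})}
      {\Gamma(\frac12+\frac{\alpha_1+\alpha}{2\eta})}\longrightarrow1.
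\]
All variables now exceed $s'$, and the bound $Ce^{-\tau\sum x_i}$ holds
uniformly in $\alpha$. So $m_j(\alpha_1,\alpha)$ tends to
\[
 \int_{x_1>\dots>x_{2j-1}>s'}
 \Big(\Phi(x)-\int_{x_{2j-1}}^\infty\Phi(x,y)\,\dx y\Big)\dx x,
\]
with $\Phi$ taken at $\alpha=0$. The variable $y$ exceeds exactly $i$ of the
other variables for some $1\le i\le2j-1$. Sorting it into place gives the sign
$(-1)^i$. These signs sum to $-1$, so the limit is~\eqref{eq:mb}.
\end{proof}

Lemmas~\ref{lem:id} and~\ref{lem:cont} show that $\mathcal F=F^1_\star(s)$ for
every label. This completes the proof of Theorems~\ref{thm:pl}
and~\ref{thm:geo}.\qed

\section{Comparison with the printed kernel}\label{sec:printed}

Write $F=F^{1;\alpha_1,\alpha;\eta}$. Let $\widetilde F$ be the same Fredholm
pfaffian with $\sgn(x-y)$ in place of $D$ in~\eqref{eq:A}, as printed
in~\cite{src}.

\begin{prop}\label{prop:printed}
Fix $\eta,\alpha_1>0$.
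\begin{enumerate}
\item[(i)] For fixed $s$, $\widetilde F(s)-F(s)\to0$ as $\alpha\to0$. Hence
both kernels define the same $F^{1;\alpha_1,-;\eta}$ and $F^{1;\eta}$.
\item[(ii)] For fixed $\alpha>0$, $\widetilde F(s)>F(s)$ for all large $s$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $\tau\in(2\eta/3,\eta)$. We claim that both kernels satisfy
\[
 |A_{1,1}(x,y)|\le Ce^{-\tau(x+y)},\qquad |A_{1,2}(x,y)|\le Ce^{-\tau x},\qquad
 |A_{2,2}(x,y)|\le C
\]
for $x,y$ bounded below. Write the entries as in the proof of
Lemma~\ref{lem:id}. For fixed $\alpha$, put the variables carrying the
multiplier of~\eqref{eq:mult} on a line with small positive real part, and the
others on the line with real part $\tau$. The claim follows. The bounds are
also uniform as $\alpha\to0$. To see this, move all contours to real part
$\tau$. The residues at $\alpha$ carry the bounded factor $\varphi(\alpha)$,
and there is no double residue because $\kappa(\alpha,\alpha)=0$.

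By Hadamard's inequality, the $N$th term of either series is at most
$C^NN^{N/2}e^{-N\tau s'}/N!$. The difference of the kernels tends to $0$
pointwise as $\alpha\to0$, so dominated convergence proves (i).

For (ii), the terms $N\le1$ agree, and the terms $N\ge3$ total
$O(e^{-3\tau s'})=o(e^{-2\eta s'})$. Put $\psi(\zeta)=1/\zeta-1/(\zeta+\alpha)$.
The terms $N=2$ differ by
\begin{multline*}
 \frac12\iint_{(s',\infty)^2}\Phi(x,y)\big(\sgn(x-y)-D(x,y)\big)\dx x\,\dx y\\
 =\frac12\iint\varphi(\zeta)\varphi(\omega)\kappa(\zeta,\omega)\,
 \frac{\psi(\zeta)-\psi(\omega)}{\zeta+\omega}\,e^{-s'(\zeta+\omega)}
 \frac{\dx\zeta\,\dx\omega}{(2\pi\im)^2}.
\end{multline*}
The function $\varphi$ is analytic in $0<\re\zeta<\eta+\min(\alpha_1,\eta)$.
Move $\zeta$ to $\eta+\im\R$, and then move $\omega$ slightly past that line.
The only pole crossed is that of $\kappa$ at $\omega=2\eta-\zeta=\bar\zeta$.
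Therefore, as $s\to\infty$,
\[
 e^{2\eta s'}\big(\widetilde F(s)-F(s)\big)\to\frac1{2\pi^2}\int_\R
 |\varphi(\eta+\im w)|^2\,w\sinh\frac{\pi w}{\eta}\,
 \Big(\frac1{\eta^2+w^2}-\frac1{(\eta+\alpha)^2+w^2}\Big)\dx w>0.\qedhere
\]
\end{proof}

\end{document}
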